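# High-Accuracy Entropy Estimation with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of Shannon entropy by a finite-state machine that reads an unlimited i.i.d. stream over $n$ symbols. For accuracy $\varepsilon$, the best known estimator uses $O(n\log^4 n/\varepsilon^2)$ states, while the best known lower bound is of order $n+(\log n)/\varepsilon$. We close this gap for all $\varepsilon\le n^{-C}$, where $C$ is an absolute constant. We introduce the Corrected Sketch estimator, which fails with probability at most $\delta$ and uses $O((\log^2 n/\varepsilon^2+n^{O(1)})\log(1/\delta))$ states. The first term is necessary. Consequently, the minimax squared error with $S\ge n^{C}$ states is $\Theta(\log^2 n/S)$, the same as with $S$ samples and unlimited memory. The main technique is a first-order bias correction whose cost in states is governed by the gradient of the bias.

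## 1 Introduction

When data arrive faster than they can be stored, memory limits the accuracy of an estimate. For the bias of a coin, this limit has long been understood. Samaniego [14] gave a machine with $S$ states and squared error $O(1/S)$, and Leighton and Rivest [11] proved that no machine has a better rate. For a coin, then, a state is worth about as much as a sample.

The corresponding question for entropy was posed by Berg, Ordentlich and Shayevitz [5]. How many states are needed to estimate the entropy of a distribution on $n$ symbols to within $\varepsilon$, with probability $1-\delta$? They proved an upper bound of $O(n\log^4 n/(\varepsilon^2\delta))$ for $\varepsilon$ not too small, and a lower bound of $\Omega(\max\{n,(\log n)/\varepsilon\})$ for $\varepsilon$ not too large. These bounds leave open the dependence on $\varepsilon$. They also leave open whether the cost of the alphabet multiplies the cost of accuracy.

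**Entropy Estimation and Existing Approaches:** There are two natural ways to build an estimator.

**1. Symbol by symbol:** The machine draws a symbol, estimates the logarithm of its probability, and feeds the result to a counter [5]. It must remember the symbol and the counter at the same time, so it pays for their product.

**2. Sketching:** Entropy can be recovered from random linear projections of the distribution [6], and these require no symbol to be remembered. However, a finite-state machine has no free random seed. Its projections are fixed in advance, which leaves a bias on some distributions.

**Our Contributions:** We use a small fixed sketch and then remove its bias. The outcome is the following.

*Entropy can be estimated to within $\varepsilon$ with $O(\log^2 n/\varepsilon^2)+n^{O(1)}$ states. Once $\varepsilon$ is polynomially small in $n$, this is optimal up to an absolute constant.*

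**1. Cheap bias correction:** We show (**Theorem 1**) that the low-order digits of a bias with a small gradient can be computed with few states. At leading order, the size of the formula for the bias enters only logarithmically.

**2. An additive upper bound:** We construct an estimator (**Theorem 2**) in which the polynomial dependence on $n$ does not multiply $1/\varepsilon^2$. The bound holds at every accuracy.

**3. Optimality:** A matching lower bound (**Theorem 3**) determines the memory complexity in $n$, $\varepsilon$ and $\delta$ simultaneously for $\varepsilon\le n^{-C}$. It also determines the minimax squared error for $S\ge n^C$ (**Theorem 4**).

We do not determine the memory complexity for $\varepsilon>n^{-C}$; see Section 5.

### 1.1 An Illustrative Example

The mechanism is easiest to see for the collision probability $f(p)=\sum_a p_a^2$. This subsection is informal, and the proofs do not use it.

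**Existing Approach 1 – Symbol by Symbol:** Remember one sample and compare it with the next. This takes $O(n)$ states and produces a bit of mean $f(p)$. A counter with $O(1/\varepsilon^2)$ states estimates that mean, for a total of $O(n/\varepsilon^2)$.

**Existing Approach 2 – Sketching:** Fix random sign vectors $v_1,\dots,v_N$ and estimate $f_N(p)=N^{-1}\sum_i\langle v_i,p\rangle^2$ instead. Each term requires remembering only a sign. The bias $\Delta=f-f_N$ is a quadratic form with coefficients of size $O(\sqrt{(\log n)/N})$. Making these smaller than $\varepsilon$ takes more than $1/\varepsilon^2$ vectors, which already exceeds our budget.

**Our Approach – The Corrected Sketch:** Take $N$ polynomial in $n$ and independent of $\varepsilon$. Round $p$ to a point $\bar p$ on a grid somewhat coarser than $\varepsilon$, and write

$$f(p)\approx f_N(p)+\Delta(\bar p)+\langle\nabla\Delta(p),\,p-\bar p\rangle .$$

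The second term is cheap because it needs only coarse measurements. The third is cheap because $\nabla\Delta$ is small. The omitted remainder is second order in the grid spacing.

Storing one term while estimating the next would multiply the number of states by $1/\varepsilon$. We therefore add the terms modulo a small multiple of $\varepsilon$, and recover the more significant digits afterwards.

Table 1 gives the corresponding comparison for entropy.

| Estimator | Error | States |
|---|---|---|
| Symbol by symbol [5] | $\varepsilon$, not too small | $O(n\log^4 n/\varepsilon^2)$ |
| Fixed sketch | $\varepsilon+n^{-\Omega(1)}$ | $O(\log^2 n/\varepsilon^2)+n^{O(1)}$ |
| Corrected Sketch | $\varepsilon$ | $O(\log^2 n/\varepsilon^2)+n^{O(1)}$ |

*Table 1: Guarantees at constant failure probability.*

### 1.2 Related Literature

Our model originates with Hellman and Cover [7]; see [4] for a survey. Coin estimation is treated in [3, 11, 14], and the closest work to ours is [5].

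Streaming algorithms estimate entropy with a constant number of words [1, 2]. A recent preprint [12] shows that $\Theta(\log(n/\varepsilon))$ bits are necessary and sufficient in a streaming model. Such bounds determine the number of states only up to a polynomial. In the range we treat, our result determines the number of bits up to an additive constant.

With $S$ samples and unlimited memory, the minimax squared error is of order $(n/(S\log n))^2+\log^2 n/S$ once $S\gtrsim n/\log n$ [8, 17]. Our rate is the second term.

Several of our ingredients are borrowed. The stable sketch is due to Clifford and Cosma [6]. Correcting a coarse estimate by a linear term is the classical one-step method [16, Section 5.7]. Randomly shifted rounding, which makes repeated approximations agree, comes from Saks and Zhou [13]. Recovering a number from residues at geometric scales is standard in phase estimation [9, 10]. Our lower bound uses the spanning-tree method of Leighton and Rivest [11]. The new step is Theorem 1, together with its use to separate the costs of $n$ and $\varepsilon$.

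## 2 Model

Let $n\ge2$, and let $\mathcal P$ be the set of distributions on $[n]$. Write $h(x)=-x\log x$ and $H(p)=\sum_a h(p_a)$, with natural logarithms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *machine* has $S$ states, an initial distribution, a stochastic matrix $P_a$ for each symbol $a$, and an estimate $\hat H(s)$ for each state $s$. It reads i.i.d. samples from $p$, and on reading $a$ it moves according to $P_a$. It has no clock. Let $\rho_p$ be the limit of its time-averaged state distribution.

**The Estimation Problem:** The memory complexity $S^*(n,\varepsilon,\delta)$ is the least number of states of a machine satisfying

$$\rho_p\{s:|\hat H(s)-H(p)|>\varepsilon\}\le\delta\qquad\text{for all }p\in\mathcal P.$$

The minimax risk $\mathcal R^*(n,S)$ is the infimum over $S$-state machines of $\sup_p\mathbb E_{s\sim\rho_p}(\hat H(s)-H(p))^2$.

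**Routines:** A *routine* is a machine that, for every $p$, almost surely reaches an absorbing state carrying its output. Its *size* is its number of states. All guarantees for routines hold for every $p\in\mathcal P$.

We combine routines using a finite *register*, which includes any loop counters. The register specifies which routine to call. After the call, it is updated by an arbitrary randomized function of its old value and the output.

The size of the resulting machine is at most the sum, over register values, of one plus the size of the routine called. Thus successive stages add, while anything remembered during a call multiplies. Each call uses fresh samples, and arithmetic within an update costs no states.

## 3 The Corrected Sketch Estimator

### 3.1 An Idealized First Step

Let $\xi$ be the totally skewed $1$-stable random variable with

$$\mathbb E e^{-\lambda\xi}=e^{\lambda\log\lambda}\quad(\lambda>0),\qquad \Pr(\xi>x)\le C/x\quad(x\ge1).\tag{1}$$

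See [15, Section 1.2] for these facts. If $\xi_1,\dots,\xi_n$ are independent copies, multiplying Laplace transforms gives the identity used in [6]:

$$\sum_a p_a\xi_a\ \overset{d}{=}\ \xi+H(p).\tag{2}$$

After a shift of order $\log n$, all the weights are positive with overwhelming probability. The expected logarithm of the shifted projection is then an increasing function of $H(p)$, with slope of order $1/\log n$. Averages of such logarithms can be estimated at a cost that does not depend on the alphabet.

**Lemma 1 (Ladder).** *Let $w_1,\dots,w_N\in[1,W]^n$ and $F(p)=N^{-1}\sum_i\log\langle w_i,p\rangle$. Suppose $\max_{\mathcal P}F-\min_{\mathcal P}F\le R$, where $R\ge1$. For $0<t\le1/N$, a routine of size $O(R/t^2)$ outputs a point of $[\min F,\max F]$ that is within $2t$ of $F(p)$ with probability at least $0.99$.*

A finite average differs from the ideal expectation. To describe the difference, call $f:\mathbb R^n\to\mathbb R$ a *ridge functional of complexity $M$*, for an integer $M$, if

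$$f(x)=g(s(x)),\qquad s(x)=\sum_{i=1}^N g_i(\langle v_i,x\rangle),\qquad v_i\in\mathbb Z^n.$$

Here $n,N,\|v_i\|_\infty\le M$, and the functions $g,g_i\in C^2(\mathbb R)$ have first and second derivatives bounded by $M$. For $a<n$, let $\partial_a$ denote the derivative in direction $e_a-e_n$.

Entropy is not smooth at the boundary of $\mathcal P$, so we set

$$\theta=n^{-4},\qquad q(x)=(1-n\theta)x+\theta\mathbf 1,\qquad H_\theta(p)=H(q(p)).$$

**Lemma 2 (Sketch).** *There is a function $G=g\circ F$ on $\mathcal P$ with the following properties.*

1. *$F$ is as in Lemma 1 with $N\le n^C$ and $R\le C$. The function $g$ is $(C\log n)$-Lipschitz on $[\min F,\max F]$.*
2. *$G$ and $H_\theta$ extend to ridge functionals of complexity at most $n^C$.*
3. *$|\partial_a(H_\theta-G)(p)|\le n^{-4}$ for all $p\in\mathcal P$ and $a<n$.*

The bias $H_\theta-G$ does not shrink with $\varepsilon$, so it has to be computed. Our first theorem shows that its small gradient makes this affordable. Errors of quantities taken modulo $\mu$ are measured on the circle $\mathbb R/\mu\mathbb Z$.

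**Theorem 1 (Cost of Correction).** *Let $\Delta=f_1-f_2$, where $f_1,f_2$ are ridge functionals of complexity $M$. Suppose $|\partial_a\Delta|\le\eta$ on $\mathcal P$ for all $a<n$, where $1/M\le\eta\le1$. For every $0<t\le M^{-C}$, a routine of size*

$$O\!\left(\frac{1+n^6\eta^2\log M}{t^2}\right)$$

*finds $\Delta(p)$ modulo $240t$ to within $t$, with probability at least $0.97$.*

### 3.2 The Corrected Sketch Estimator

A *phase routine for $f$ at scale $t$* outputs a multiple of $t$ modulo $240t$ that is within $5t$ of $f(p)$ with probability at least $0.9$. It has only 240 possible outputs, so its result is cheap to remember. Phase routines can be combined into an ordinary estimator.

**Lemma 3 (Unwrapping).** *Let $f$ take values in an interval of length $R$. Suppose that at every scale $t\le R$ it has a phase routine of size at most $V/t^2+U$, where $V\ge R^2$ and $U\ge1$. Then for $\varepsilon\le R$ and $\delta\le1/3$, there is a routine of size $O((V/\varepsilon^2+U^4)\log(1/\delta))$ whose output satisfies*

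$$\Pr(|\hat f-f(p)|>\varepsilon)\le\delta,\qquad \mathbb E(\hat f-f(p))^2\le\varepsilon^2.$$

The routine works from the finest scale to the coarsest. Each step doubles what must be remembered, but divides the leading cost of the next measurement by four.

The Corrected Sketch estimator applies this procedure to the decomposition

$$H=\underbrace{G}_{\text{sketch}}+\underbrace{(H_\theta-G)}_{\text{correction}}+\underbrace{(H-H_\theta)}_{\text{boundary term}}.\tag{3}$$

At each fine scale $t$, it estimates the three terms in turn and retains only their sum modulo $240t$.

**Theorem 2 (Size of the Corrected Sketch Estimator).** *For all $n\ge2$, $\varepsilon>0$ and $0<\delta\le1/3$, there is a routine of size at most*

$$C\left(\frac{\log^2 n}{\varepsilon^2}+n^C\right)\log\frac1\delta$$

*that estimates $H(p)$ to within $\varepsilon$ with probability at least $1-\delta$, and has mean squared error at most $\varepsilon^2$.*

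### 3.3 Proof of Theorem 1

We use two basic routines, both constructed in Appendix C. The first is a halting version of Samaniego's counter [14].

**Lemma 4 (Coin).** *Given i.i.d. bits of unknown mean $x$, there are routines with output $\hat x\in[0,1]$ as follows.*

*(a) For any integer $m\ge1$, one of size $O(m)$ has $\mathbb E|\sqrt{\hat x}-\sqrt x|\le2/\sqrt m$.*

*(b) For $t\le1$ and $\beta\le1/3$, one of size $O(t^{-2}\log(1/\beta))$ has*

$$\Pr(|\hat x-x|>t)\le\beta,\qquad \big|\mathbb E[(\hat x-x)\mathbf 1\{|\hat x-x|\le t\}]\big|\le\beta t.$$

After affine rescaling, any linear form $\langle v,p\rangle$ is the mean of a bit generated from one sample. Lemma 4 therefore applies to linear forms.

**Lemma 5 (Ridge sums).** *Let $s(p)=\sum_{i\le N}g_i(\langle v_i,p\rangle)$, where $N$, $\|v_i\|_\infty$ and the Lipschitz constants of the $g_i$ are at most an integer $M\ge2$. For $t\le1$ and $\beta\le1/3$, a routine of size $M^Ct^{-2}\log(1/\beta)$ estimates $s(p)$ to within $t$ with probability at least $1-\beta$.*

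Let $\tau=Bt$, where the integer $B\ge M$ will be a fixed power of $M$. The hypothesis on $t$ lets us assume $\tau\le1$.

**Consistent rounding.** Let $K=200n$. Draw $u$ uniformly from $\{0,1/K,\dots,(K-1)/K\}$ and keep it in the register. For $a<n$, define

$$m_a=\lfloor p_a/\tau-u\rfloor,\qquad \bar p_a=\tau(m_a+u),\qquad r_a=(p_a-\bar p_a)/\tau\in[0,1),$$

and put $\bar p_n=1-\sum_{a<n}\bar p_a$. The vector $\bar p$ is never stored.

Call $u$ *good* if, for every $a<n$, the number $p_a/\tau-u$ is more than $1/(3K)$ from the nearest integer. Each coordinate excludes at most one value of $u$. Hence $u$ is good with probability at least $1-1/200$. We condition on a good $u$ from now on.

A *read* of coordinate $a$ applies Lemma 4(b) to $p_a$, with accuracy $\tau/(3K)$ and failure probability $\beta$. It has size $O(n^2\tau^{-2}\log(1/\beta))$. When it succeeds, the integer part of $\hat x/\tau-u$ is $m_a$, and the fractional part is $r_a+(\hat x-p_a)/\tau$. By Lemma 4(b), the expected fractional part is within $2\beta$ of $r_a$.

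**Taylor expansion.** All second derivatives of $\Delta$ are bounded by $M^C$ on $\mathbb R^n$. Since $p-\bar p=\tau\sum_{a<n}r_a(e_a-e_n)$, expanding about $p$ gives

$$\left|\Delta(p)-\Delta(\bar p)-\tau\sum_{a<n}r_a\,\partial_a\Delta(p)\right|\le M^C\tau^2.\tag{4}$$

**The plug-in term.** Let $f=g\circ s$ be either $f_1$ or $f_2$. We compute $f(\bar p)$ to within $t/32$ using only measurements at accuracy $\tau/M^{O(1)}$.

First consider a single linear form. We have

$$\langle v_i,\bar p\rangle=c_i(u)+\tau k_i,\qquad k_i=\sum_{a<n}(v_{ia}-v_{in})m_a\in\mathbb Z,$$

where $c_i(u)$ does not depend on $p$. Also, $|\langle v_i,p-\bar p\rangle|\le2M^2\tau$.

Read the coordinates in turn and accumulate $k_i$ modulo $8M^2$. Then estimate $\langle v_i,p\rangle$ to within $\tau$. This places $k_i$ in an interval of length $4M^2+2<8M^2$, so its residue identifies it exactly.

In the same update, round $g_i(\langle v_i,\bar p\rangle)$ to a multiple of $t/(16M^2)$, add it to an accumulator modulo $10M^4\tau$, and forget $k_i$. The accumulator takes $160M^6B$ values. After all $i$ have been processed, it holds $s(\bar p)$ modulo $10M^4\tau$, to within $t/(32M)$.

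Finally, estimate $s(p)$ to within $\tau$ by Lemma 5. Since $|s(p)-s(\bar p)|\le2M^4\tau$, the representative of the accumulator nearest to this estimate is within $t/(32M)$ of $s(\bar p)$. Applying $g$ gives $f(\bar p)$ to within $t/32$. We immediately round this value to a multiple of $t/8$ and reduce it modulo $240t$.

This procedure makes at most $2M^2$ calls. Giving each failure probability $1/(1000M^2)$, it fails with probability less than $1/200$. Each call has size at most $M^C/\tau^2$. The register, including $u$ and a running total modulo $240t$, takes at most $M^CB$ values. The computations for $f_1$ and $f_2$ therefore have total size at most

$$\frac{M^{C_0}B}{\tau^2}=\frac{M^{C_0}}{Bt^2},$$

where $C_0\ge1$ is an absolute integer that does not depend on $B$. We fix $B=M^{C_0}$, so that this size is at most $1/t^2$.

**The linear term.** Set $\beta=1/(40nB)$. For a ridge functional,

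$$\partial_a f(p)=g'(s(p))\sum_i(v_{ia}-v_{in})\,g_i'(\langle v_i,p\rangle).$$

Lemma 5 applies both to $s$ and to the displayed sum, with parameter $2M^2$. Make these estimates for $f_1$ and $f_2$, storing the results. Since $\eta\ge1/M$, this gives a routine of size $(MB)^C$ that estimates $\partial_a\Delta(p)/\eta$ to within $\beta$, except with probability $\beta$. Its size does not depend on $t$.

Generate a random sign $Z$ as follows.

1. Choose $a$ uniformly from $[n-1]$.
2. Estimate $\partial_a\Delta(p)/\eta$, clip the estimate to $[-1,1]$, and draw a sign $Z_1$ with that mean. Retain only $a$ and $Z_1$.
3. Read coordinate $a$, and draw a sign $Z_2$ whose mean is the resulting fractional part. Return $Z=Z_1Z_2$.

Given $a$, the two signs are independent. Their means are within $3\beta$ of $\partial_a\Delta(p)/\eta$ and within $2\beta$ of $r_a$, respectively. Therefore

$$\left|(n-1)\eta\tau\,\mathbb EZ-\tau\sum_{a<n}r_a\,\partial_a\Delta(p)\right|\le5\beta n\eta\tau\le t/8.$$

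Feed independent copies of $Z$ to the routine of Lemma 4(b). Estimate $\mathbb EZ$ to within $1/(8n\eta B)$, with failure probability $1/200$. This gives the linear term to within $t/4$.

The counter has size $O(n^2\eta^2B^2)$, the shift takes $O(n)$ values, and generating $Z$ has size $O(n^3\tau^{-2}\log M)+(MB)^C$. The product is

$$O\!\left(\frac{n^6\eta^2\log M}{t^2}\right)+(MB)^C.\tag{5}$$

We round this term, too, to a multiple of $t/8$ modulo $240t$.

**Combining the terms.** Since $B=M^{C_0}$, we may choose the exponent in the hypothesis on $t$ so that the right side of (4) is at most $t/4$ and the last term of (5) is at most $1/t^2$. The running total takes only 1920 values, so the size is as claimed.

The Taylor remainder, the linear term, the two plug-in values and the three roundings contribute a total error of at most

$$t/4+t/4+2(t/32)+3(t/16)<t.$$

The failure probability, including that of a bad shift, is at most $4/200$. ∎

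### 3.4 Proof of Theorem 2

The case $\varepsilon>\log n$ is trivial. Otherwise, by Lemma 3 with $R=\log n$, it suffices to construct phase routines for $H$ of size $C\log^2n/t^2+n^C$. Let $t_0=n^{-C_1}$ for a sufficiently large absolute constant $C_1$, and suppose first that $t\le t_0$.

**The sketch.** Apply Lemma 1 with accuracy $ct/\log n$, and then apply $g$. By Lemma 2, this estimates $G(p)$ to within $t$ with probability at least $0.99$. The size is $O(\log^2n/t^2)$.

**The correction.** Apply Theorem 1 to $H_\theta-G$, with $\eta=n^{-4}$ and $M=n^C\ge n^4$. Since $n^6\eta^2\log M=O(1)$, the size is $O(1/t^2)$.

**The boundary term.** Write $H(p)-H_\theta(p)=\sum_a\chi(p_a)$, where $\chi(x)=h(x)-h(y)$ and $y=(1-n\theta)x+\theta$. Then

$$\chi'(x)=\log(y/x)-n\theta(1+\log y).$$

For $0<x\le1$ we have $\theta\le y\le1$ and $-2n\theta\le\log(y/x)\le\log(1+\theta/x)\le\sqrt{\theta/x}$. It follows that

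$$\sqrt x\,|\chi'(x)|\le\sqrt\theta+n\theta\big(3+\log(1/\theta)\big)\le Cn^{-2}.$$

Hence $|\chi(x')-\chi(x)|\le Cn^{-2}|\sqrt{x'}-\sqrt x|$ on $[0,1]$.

Estimate each $p_a$ by Lemma 4(a), with $m=\lceil C/(n^2t^2)\rceil$ and $C$ large enough that $\mathbb E\sum_a|\chi(\hat p_a)-\chi(p_a)|\le t/100$. By Markov's inequality, this sum is at most $t/2$ with probability at least $0.98$.

Accumulate the values $\chi(\hat p_a)$ modulo $240t$, rounding each to a multiple of $t/n$. This adds an error of at most $t/2$. The register takes $O(n^2)$ values, so the size is $O(n^2m)=O(1/t^2)$.

**The phase routine.** Run these three routines in turn. Round each output to a multiple of $t$ and add modulo $240t$. By (3), the result is within $4.5t$ of $H(p)$ with probability at least $0.9$. Only 240 values are remembered between calls, so the size is $O(\log^2n/t^2)$.

For $t>t_0$, we estimate $H$ directly to within $t_0$. Since $\sqrt x\,|h'(x)|\le C$, the procedure for the boundary term does this with $h$ in place of $\chi$, with $m=\lceil Cn^2/t_0^2\rceil$, with grid spacing $t_0/n$, and with no modular reduction. Its size is $n^C$. Rounding and reducing its output gives a phase routine at scale $t$. ∎

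## 4 The Price of Accuracy

The leading term of Theorem 2 cannot be improved, even if $p$ is known to lie in a one-parameter family.

**Theorem 3 (Lower Bound).** *For $n\ge2$, $0<\varepsilon\le(\log n)/150$ and $0<\delta<1/2$,*

$$S^*(n,\varepsilon,\delta)\ge\frac{\log^2n}{1125\,\varepsilon^2}\,\log\frac{1-\delta}{\delta}.$$

The proof is in Appendix B. Together, the two bounds give the characterization announced in the introduction.

**Theorem 4 (Memory Complexity and Minimax Risk).** *There is an absolute constant $C$ such that, for all $n\ge2$,*

$$S^*(n,\varepsilon,\delta)=\Theta\!\left(\frac{\log^2n}{\varepsilon^2}\log\frac1\delta\right)\qquad\text{for }0<\varepsilon\le n^{-C},\ 0<\delta\le\tfrac13,$$

$$\mathcal R^*(n,S)=\Theta\!\left(\frac{\log^2n}{S}\right)\qquad\text{for }S\ge n^C.$$

*The implied constants are absolute.*

*Proof.* The first claim follows from Theorems 2 and 3. For the upper bound on risk, apply Theorem 2 with $\delta=1/3$ and $\varepsilon^2$ a large constant multiple of $\log^2n/S$.

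Conversely, by Markov's inequality, a machine with risk at most $r>0$ has accuracy $\sqrt{3r}$ with probability at least $2/3$. If $\sqrt{3r}\le(\log n)/150$, Theorem 3 gives $r\ge c\log^2n/S$. Otherwise that inequality holds directly. ∎

## 5 Discussion: Mutual Information, Moderate Accuracy

### 5.1 Mutual Information

Reference [5] also considers the mutual information of a pair $(X,Y)$ on $[n]\times[m]$, which equals $H(X)+H(Y)-H(X,Y)$. Apply Theorem 2 to each entropy with accuracy $t$ and failure probability $0.03$. Rounding the outputs and combining them modulo $240t$ gives a phase routine. Lemma 3 then gives an estimator of size

$$O\!\left(\left(\frac{\log^2(nm)}{\varepsilon^2}+(nm)^C\right)\log\frac1\delta\right).$$

Taking $X=Y$ shows that Theorem 3 applies with alphabet size $\min\{n,m\}$. The bound is therefore optimal when $\log n\asymp\log m$ and $\varepsilon\le(nm)^{-C}$.

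### 5.2 Moderate Accuracy and Other Resources

Some additive polynomial in $n$ is necessary in Theorem 2, by the $\Omega(n)$ bound of [5]. Our exponent is large, and we have not optimized it. The joint dependence on $n$ and $\varepsilon$ at moderate accuracy, such as $\varepsilon=n^{-1/2}$, remains open.

As in [5], our machines are randomized and are charged only for states. The sketch is chosen by the probabilistic method, and we do not claim that the estimator halts after polynomially many samples.

## 6 Conclusion

We have determined the memory complexity of entropy estimation, up to absolute constants, for all $\varepsilon\le n^{-C}$. In this range a state is worth a sample, as it is for a coin. The estimator spends most of its states on a sketch that never remembers a symbol, and it removes the bias of that sketch by a first-order correction.

## Appendix

## A Proof of Lemma 2

Let $A$ be a large absolute integer, and set

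$$\zeta=n^{-A},\qquad L=A\log n,\qquad N=W=\zeta^{-3}.$$

Until the last step, the constants $c,C$ do not depend on $A$. Each condition that $A$ be large holds uniformly over $n\ge2$.

**The ideal sketch.** Fix a nondecreasing $\phi\in C^2(\mathbb R)$ that is constant on $(-\infty,0]$ and equals $\log$ on $[1,\infty)$. Define

$$\Phi(z)=\mathbb E\,\phi(\xi+L+z),\qquad z\in I=[-1,\log n+1].$$

Chernoff's bound in (1), with $\lambda=e^{x-1}$, gives

$$\Pr(\xi\le-x)\le\exp(-e^{x-1}).\tag{6}$$

With probability at least $1/2$, $|\xi|$ is at most an absolute constant. For large $A$, the argument of $\phi$ then lies in $[1,3L]$. Hence $\Phi'\ge c/L$ on $I$.

By (6), the argument is at least $L/3$ except with probability $C/L$. Hence $\Phi'\le C/L$. Also $|\Phi''|\le C$. The inverse $g=\Phi^{-1}$ therefore satisfies

$$|g'|\le CL,\qquad |g''|\le CL^3\qquad\text{on }\Phi(I).\tag{7}$$

**A finite sketch.** Obtain $w_a$ by clipping $\xi_a+L$ to $[1,W]$ and rounding to a multiple of $1/W$. By (1) and (6), some coordinate is clipped with probability at most $Cn\zeta^3$.

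Fix $y\in\mathcal P$. By (1) and (2), the variable $\phi(L+\sum_a y_a\xi_a)$ has mean $\Phi(H(y))$ and second moment at most $CL^2$. Also $0\le\log\langle w,y\rangle\le3L$. When nothing is clipped, these two variables differ by at most $1/W$. By Cauchy–Schwarz, for large $A$,

$$\big|\mathbb E\log\langle w,y\rangle-\Phi(H(y))\big|\le\frac1W+CL\sqrt{n\zeta^3}\le\frac\zeta3.$$

The map $y\mapsto\log\langle w,y\rangle$ is $W$-Lipschitz in $\ell_1$ on $\mathcal P$. There is an $\ell_1$-net of $\mathcal P$ of radius $\zeta/(6W)$ with at most $(CW/\zeta)^n\le e^{CnL}$ points.

Draw independent copies $w_1,\dots,w_N$. By Hoeffding's inequality, the empirical average at a given net point differs from its mean by more than $\zeta/3$ with probability at most $2\exp(-c/(\zeta L^2))$. For large $A$, the union bound is less than one. So there is a choice of $w_1,\dots,w_N$ with

$$\sup_{y\in\mathcal P}\left|\frac1N\sum_i\log\langle w_i,y\rangle-\Phi(H(y))\right|\le\zeta.\tag{8}$$

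Put $F(x)=N^{-1}\sum_i\phi(\langle w_i,q(x)\rangle)$ and $G=g\circ F$.

**The gradient of the bias.** Let $D=\{x:\sum_a x_a=1,\ x_a\ge-\theta/2\text{ for all }a\}$. For $x\in D$, the vector $q(x)$ is a distribution with entries at least $\theta/2$. For large $A$ we have $\zeta\le c/L$, so (8) gives $F(x)\in\Phi(I)$. By (7), the function $\Delta(x)=H(q(x))-G(x)$ satisfies $|\Delta|\le CL\zeta$ on $D$.

On $D$ we also have

$$\big|\partial_a\log\langle w_i,q(x)\rangle\big|\le\frac{\max(w_{ia},w_{in})}{\langle w_i,q(x)\rangle}\le\frac2\theta.$$

The second derivative in the same direction is minus the square of the first. Moreover, $|\partial_a^2H(q(x))|\le4/\theta$. With (7), these bounds give $|\partial_a^2\Delta|\le CL^3/\theta^2$ on $D$.

Let $p\in\mathcal P$ and $b=\sqrt\zeta\le\theta/2$. The segment from $p$ to $p+b(e_a-e_n)$ lies in $D$. Taylor's theorem gives

$$|\partial_a\Delta(p)|\le\frac{CL\zeta}{b}+\frac{CL^3b}{\theta^2}\le CL^3n^8\sqrt\zeta\le n^{-4}$$

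for large $A$. This proves property 3.

**The remaining properties.** Now fix $A$. On $\mathcal P$ we have $\langle w_i,q(p)\rangle=\langle w_i',p\rangle$, where

$$w_i'=(1-n\theta)w_i+\theta\langle w_i,\mathbf 1\rangle\mathbf 1\in[1,W]^n.$$

By (8) and $\Phi'\le C/L$, the range of $F$ on $\mathcal P$ has length $O(1)$. With (7), this proves property 1.

For property 2, use the integer vectors $v_i=Ww_i$ for $G$ and the coordinate vectors for $H_\theta$. Extend $g$ from $\Phi(I)$, and $h$ from $[\theta/2,1]$, to $C^2$ functions on $\mathbb R$ whose first two derivatives are bounded by $n^C$. These extensions leave $G$ and $H\circ q$ unchanged on $D$. ∎

## B Proof of Theorem 3

Let $p$ put mass $1-z$ on symbol 1 and mass $z/(n-1)$ on each other symbol, where $z\in[1/8,1/4]$. Parametrize this family by $y=\log(z/(1-z))$, which ranges over an interval of length $\log(7/3)>0.8$. Then

$$\frac{dH}{dy}=z(1-z)\log\frac{(n-1)(1-z)}{z}\ge\frac{\log n}{10}.$$

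Set $d=30\varepsilon/\log n\le0.2$ and $J=\lfloor0.8/d\rfloor$. Choose points $y_0,\dots,y_J$ with spacing $d$. Their entropies are at least $3\varepsilon$ apart. Given a valid machine with $S$ states, let $A_j$ be the set of states whose estimate is within $\varepsilon$ of the $j$-th entropy. These sets are disjoint.

Delete the unreachable states, and restart from the initial distribution with probability $\gamma$ at each step. The resulting chain is irreducible. As $\gamma\to0$, its stationary distribution tends to the time-averaged limit of the original chain, because Cesàro convergence implies Abel convergence. Thus, for any $\delta'\in(\delta,1/2)$, we may assume the chain is irreducible and fails with probability at most $\delta'$ at each of our finitely many points.

Its transition matrix has the form $(1-z)(Q_0+e^yQ_1)$, with $Q_0,Q_1$ nonnegative. The Markov chain tree theorem [11] states that the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the product of their transition probabilities. Consequently,

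$$\rho_y(A_j)=Z_j(y)/Z(y),$$

where $Z_j$ and $Z$ are polynomials in $e^y$ with nonnegative coefficients and degree at most $S-1$.

For $0<j<J$, Cauchy–Schwarz and the error guarantees give

$$(1-\delta')^2Z(y_j)^2\le Z_j(y_j)^2\le Z_j(y_{j-1})Z_j(y_{j+1})\le\delta'^2Z(y_{j-1})Z(y_{j+1}).$$

So each second difference of the sequence $\log Z(y_j)$ is at least $2\log((1-\delta')/\delta')$. Each first difference lies in $[0,(S-1)d]$. Summing over $j$,

$$(S-1)d\ge2(J-1)\log\frac{1-\delta'}{\delta'}.$$

Finally, use $J-1\ge0.4/d$ and let $\delta'\downarrow\delta$. ∎

## C Technical Lemmas

**Proof of Lemma 1.** Choose a multiple $K$ of $N$ in $[10/t,11/t]$. Let $c_j=\min F+jt$ for $0\le j\le J=\lfloor(\max F-\min F)/t\rfloor$. Note that $0\le c_j\le\log W$.

Consider a walk on $\{0,\dots,JK\}$. On reading $a$, it moves from $k-1$ to $k$ with probability $w_{ia}/(2W)$, where $i\equiv k\pmod N$. It moves from $k$ to $k-1$ with probability $e^{c_{\lceil k/K\rceil}}/(2W)$. Otherwise it stays put. Call the states $jK$ *hubs*. Detailed balance gives

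$$\frac{\rho_p(jK)}{\rho_p((j-1)K)}=\exp\big(K(F(p)-c_j)\big).$$

Choose $j^*$ with $c_{j^*}\le F(p)<c_{j^*}+t$. Beyond the hubs indexed by $j^*-1$ and $j^*+1$, the weights decay by a factor of at least $e^{10}$ per hub. Conditional on being at a hub, the stationary walk therefore has $|c_j-F(p)|\le2t$ with probability greater than $0.999$.

At each visit to hub $jK$, halt with probability $\gamma$ and output $c_j$. As $\gamma\to0$, the halting distribution tends to the stationary distribution conditioned on the hubs. The convergence is uniform in $p$, because the chains induced on the hubs form a compact family of irreducible chains. Fix a sufficiently small $\gamma$. The size is $O(JK+1)=O(R/t^2)$. ∎

**Proof of Lemma 3.** We first amplify a phase routine. Draw a candidate output, and then up to $k$ further outputs. Accept the candidate if all $k$ are within $10t$ of it, and otherwise start again.

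One attempt accepts a candidate within $5t$ of $f(p)$ with probability at least $0.9^{k+1}$. It accepts a candidate more than $15t$ away with probability at most $0.1^{k+1}$. At a factor $O(k)$ in size, we thus obtain error at most one sixteenth of the modulus, except with probability $9^{-k}$.

Let $\mu_j=2^j\varepsilon$, and let $J$ be least with $\mu_J\ge2R$. Stage $j=0,\dots,J$ runs the amplified routine with modulus $\mu_j$ and failure probability $\delta_j=\delta8^{-j-1}$. Let $y_0$ be the output of stage 0. The residue $y_j$ has two lifts to $\mathbb R/\mu_{j+1}\mathbb Z$. Let $y_{j+1}$ be the lift nearer to the output of stage $j+1$.

Write $e_j$ for the circular distance from $y_j$ to $f(p)$. If stage $j+1$ succeeds, two facts hold.

- We have $e_{j+1}\le5\mu_{j+1}/16$, because the chosen lift is within $\mu_{j+1}/4$ of the new measurement.
- If $e_j\le5\mu_j/16$, then $e_{j+1}=e_j$. Indeed, the lift nearer to $f(p)$ is within $7\mu_j/16<\mu_j/2$ of the measurement, so it is the one chosen.

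Hence $e_J\le\varepsilon/16$ if no stage fails, and $e_J\le\mu_j$ if $j$ is the last stage that fails.

Output the point of the given interval nearest to $y_J$ on the circle. Since $\mu_J\ge2R$, its error is at most $2e_J$. The failure probability is at most $\sum_j\delta_j\le\delta$, and the mean squared error is at most

$$\varepsilon^2/64+\sum_j4\mu_j^2\delta_j\le\varepsilon^2/64+\delta\varepsilon^2\le\varepsilon^2.$$

The residue $y_j$ takes $240\cdot2^j$ values. The size is therefore at most

$$C\sum_{j=0}^J2^j\left(j+\log\frac1\delta\right)\left(\frac{V}{4^j\varepsilon^2}+U\right)\le C\left(\frac V{\varepsilon^2}+U\Big(\frac R\varepsilon\Big)^{3/2}\right)\log\frac1\delta.$$

Conclude with $Ux^{3/2}\le U^4+x^2$ and $V\ge R^2$. ∎

**Proof of Lemma 4.** Maintain $k\in\{0,\dots,m\}$. On reading a bit $b$, replace $k$ by $k+b-b'$, where $b'\sim\mathrm{Bernoulli}(k/m)$. This tracks the number of ones among $m$ bits when a uniformly chosen bit is replaced at each step. Once every position has been replaced, $k$ is binomial.

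Halt with a small fixed probability at each step, and output $\hat x=k/m$. The size is $2(m+1)$. Uniformly in $x$, the output can be made arbitrarily close in total variation to $\mathrm{Bin}(m,x)/m$. It therefore suffices to prove both claims, with slack, for the exact binomial.

For (a), $\mathbb E(\sqrt{\hat x}-\sqrt x)^2\le\mathrm{Var}(\hat x)/x\le1/m$, and the case $x=0$ is trivial.

For (b), Hoeffding's inequality gives $\Pr(|\hat x-x|>t)\le\beta^2/4$ for some $m=O(t^{-2}\log(1/\beta))$ with $m\ge t^{-2}$. By unbiasedness and Cauchy–Schwarz, the truncated expectation has absolute value at most $(4m)^{-1/2}\beta/2\le\beta t/4$. ∎

**Proof of Lemma 5.** We construct a phase routine at each scale $t'$. Estimate the forms $\langle v_i,p\rangle$ in turn by Lemma 4(b), each to within $\min\{1,t'/M^2\}$ and with failure probability $1/(10M)$. Apply $g_i$, round to a multiple of $t'/M$, and accumulate modulo $240t'$. At the end, round to a multiple of $t'$.

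The error is at most $2t'$ with probability at least $0.9$, and the size is at most $M^C(1+t'^{-2})$. The range of $s$ lies in an interval of length $2M^3$, so Lemma 3 completes the proof. ∎
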